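# Estimating Dense Latent Correlations from Compositional Data: Identification through Non-Normal Marginals in Copula Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing guarantees for recovering the correlations of absolute abundances from compositional data rely on sparsity. We show that non-normal marginals can replace sparsity. Let the log-abundances of $p$ taxa have a Gaussian copula whose correlation matrix is arbitrary, apart from a lower bound on its smallest eigenvalue. Suppose first that the marginals come from a regular compact parametric family, which may be heavy-tailed. If a fixed, non-explicit number of taxa have marginals separated from normality in a sense made precise below, then the composition determines the law of the absolute abundances up to one global factor. A minimum distance estimator based on $n$ compositions then attains the entrywise rate $\sqrt{\log p/n}$, which is minimax optimal even when absolute abundances are observed. For smooth nonparametric marginals, we obtain polynomial rates in the sample size and the number of sufficiently non-normal taxa. For Gaussian scale mixture copulas with marginals in a compact class, we obtain consistency as both numbers grow. With affine marginal transformations, that is, in the elliptical model, consistent estimation without sparsity is impossible.

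*Key words and phrases:* Compositional data, Gaussian copula, Human microbiome research, Identifiability, Minimax rate, Transelliptical distribution.

## 1. Introduction

Compositional data record the relative sizes of the parts of a system but not their total. In microbiome studies, sequencing measures the proportions of taxa, whereas questions about their interactions concern absolute abundances. The covariance matrix of the log-ratios determines that of the log-abundances only up to a term $a\mathbf 1^T+\mathbf 1a^T$ (Aitchison, 1986). If the law of the abundances is unrestricted, no consistent estimator exists (Nixon et al., 2022).

The standard remedy is sparsity. It underlies SparCC (Friedman and Alm, 2012), CCLasso (Fang et al., 2015), COAT (Cao et al., 2019), the direct estimator of Molstad et al. (2024), and the precision matrix estimator of Zhang et al. (2023). Li et al. (2023) extended COAT to heavy-tailed elliptical log-abundances. For a shape matrix of bounded spectral norm whose rows lie in an $\ell_q$ ball of radius $s_0=o(p)$, with $p$ proportional to $n$, they obtain the spectral norm rate $s_0(\sqrt{\log p/n}+s_0/p)^{1-q}$. The term $s_0/p$ measures the distortion caused by the unknown total. It does not vanish when a common driver, such as an antibiotic, moves a fixed fraction of the taxa together.

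Li et al. (2023) motivate their model by reporting that normality is rejected for at least 197 of the 200 most abundant taxa in a gut microbiome data set. They treat this as an obstacle, and they use rank-based estimators as competitors. The natural model for rank-based estimators is a copula model (Liu et al., 2009; Xue and Zou, 2012; Han and Liu, 2014). We ask whether, in that model, non-normality supplies the information that sparsity is normally used to replace.

Our main contribution is to show that it does. Throughout, the latent correlation matrix $R$ is restricted only by a lower bound on its smallest eigenvalue. We call a taxon informative if its marginal is separated from normality in the sense of Section 2.3.

1. Under a Gaussian copula with regular parametric marginals, a bounded number of informative taxa identifies the whole model exactly, whatever $p$ is. The matrix $R$ can then be estimated at the minimax entrywise rate $\sqrt{\log p/n}$ (Theorems 1–2).
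2. Under a Gaussian copula with smooth nonparametric marginals and $N$ informative taxa, any such model that reproduces the law of the composition also imputes the log-abundances. The error is $O_P(\sqrt{\log p/N})$, up to a global constant. With bounded medians, $R$ can be estimated at a polynomial rate (Theorem 3).
3. Under a Gaussian scale mixture copula with marginals in a compact class, $R$ can be estimated consistently when $N\to\infty$ and $\log p=o(n)$ (Theorem 4).

Identification through non-normality is classical in errors-in-variables regression (Reiersøl, 1950) and independent component analysis (Comon, 1994). It also underlies the copula correction for endogeneity of Park and Gupta (2012). The closest result for differences is the lemma of Kotlarski (1967), which requires independent components. Gaussian copulas have been fitted to transformed compositions (Yoon et al., 2019), but we know of no earlier theorem that identifies the copula of the absolute abundances when its correlation matrix is unstructured.

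Section 2 introduces the model, Section 3 the estimator, and Section 4 the results. Section 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Preliminaries

### 2.1 Problem Setting

Let $W\in(0,\infty)^p$, $p\ge2$, be the vector of absolute abundances, and let $Y=\log W$. We observe $n$ independent copies of $X=W/\sum_jW_j$. Equivalently, we observe the differences $Y_j-Y_k$. We assume that

$$
Y_j=f_j(\xi Z_j),\qquad Z\sim\mathcal N(0,R),\qquad \lambda_{\min}(R)\ge\lambda. \tag{2.1}
$$

Here $R$ is a correlation matrix, $\lambda\in(0,1/2]$ is fixed, $\xi>0$ is independent of $Z$, and each $f_j$ is an unknown increasing homeomorphism of $\mathbb R$. Write $g_j=f_j^{-1}$ and $\mu_j=f_j(0)$. Every entry of $R$ may be nonzero, and its largest eigenvalue may be of order $p$.

The case $\xi\equiv1$ is the Gaussian copula model. Affine $f_j$ give the scale mixtures considered by Li et al. (2023), with $R$ the normalized shape matrix. In all cases,

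$$
R_{jk}=\sin(\pi\tau_{jk}/2), \tag{2.2}
$$

where $\tau_{jk}$ is Kendall's tau of $(W_j,W_k)$ (Lindskog et al., 2003). We write $\|\cdot\|_{\max}$ for the entrywise maximum norm, and $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 2.2 Motivation

Heavy tails that come only from $\xi$ do not help.

**Proposition 1.** *Suppose the $f_j$ may be affine. For every $n$, $p$ and law of $\xi$, every estimator satisfies $\|\hat R-R\|_{\max}\ge1/4$ with probability at least $1/2$ under some model (2.1).*

Indeed, let $\zeta_0,\dots,\zeta_p$ be independent standard normal variables. The vectors $(\xi\zeta_j)_{j\ge1}$ and $(\xi\zeta_j+\xi\zeta_0)_{j\ge1}$ give the same composition, but their correlations are $0$ and $1/2$.

This example works because shifting the latent mean of a normal variable is the same as translating it. For nonlinear $f$, the laws of $f(u+\zeta)$ and $f(u)+\text{noise}$ behave differently: changing $u$ changes the *form* of the law of $f(u+\zeta)$, and the form is visible in log-ratios.

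### 2.3 The Marginal Transformations

Call $f$ **aperiodic** if $f(z+b)-f(z)$ is nonconstant in $z$ for every $b\ne0$. If this difference is a constant $c$, then $f(z)-cz/b$ is bounded. Hence every $f$ that does not stay within a bounded distance of a linear function is aperiodic.

We use three alternative conditions. Under each, $N$ denotes the number of informative taxa. The estimators need not know which taxa these are.

**(A1) Parametric marginals.** We have $\xi\equiv1$ and $f_j=\mu_j+f(\cdot\,;\vartheta_j)$, where $\mu_j\in\mathbb R$ and $\vartheta_j$ lies in a compact convex set $\Theta\subset\mathbb R^d$. For $\vartheta$ in a neighborhood of $\Theta$:

- $f$ is $C^2$ in $(z,\vartheta)$ and maps $\mathbb R$ onto $\mathbb R$, with $f(0;\vartheta)=0$ and $f'=\partial_zf>0$;
- the functions $1/f'$ and $\partial_{\vartheta_i}f/f'$, and their $z$-derivatives, are bounded by $Ce^{C|z|}$;
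- the map $\vartheta\mapsto f(\cdot\,;\vartheta)$ is injective, and $\partial_{\vartheta_1}f,\dots,\partial_{\vartheta_d}f$ are linearly independent functions of $z$.

Taxon $j$ is informative if $\vartheta_j\in\Theta_0$, a fixed nonempty compact subset of $\Theta$ on which $f$ is aperiodic.

**(A2) Smooth marginals.** We have $\xi\equiv1$. For a fixed $K\ge1$, each $g_j$ is $C^2$, with $0<g_j'\le K$, $|g_j''|\le Kg_j'$ and $|f_j(z)-\mu_j|\le Ke^{Kz^2}$. Taxon $j$ is informative if

$$
\operatorname*{osc}_{|z|\le K}\big\{g_j(f_j(z)+\delta)-z\big\}\ge\frac{\min(|\delta|,1)}{K}\quad\text{for all }\delta\in\mathbb R, \tag{2.3}
$$

where osc denotes the maximum minus the minimum.

**(A3) Scale mixture copulas.** The law of $\xi$ lies in a fixed weakly compact set of laws on $(0,\infty)$. Each $f_j-\mu_j$ lies in a fixed set $\mathcal F$ of increasing homeomorphisms that is compact under locally uniform convergence. Taxon $j$ is informative if $f_j-\mu_j\in\mathcal F_0$, a fixed compact set of aperiodic members of $\mathcal F$.

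Condition (A1) is a special case of (A3). The sinh–arcsinh family $\sigma\{\sinh(\alpha\operatorname{arsinh}z+\beta)-\sinh\beta\}$ of Jones and Pewsey (2009) satisfies (A1). Its members are aperiodic except for the normal case $(\alpha,\beta)=(1,0)$.

Tukey's family $\sigma ze^{\gamma z^2/2}$, with $\sigma$ and $\gamma$ in compact subintervals of $(0,\infty)$, has polynomial tails and no mean when $\gamma\ge1$. It satisfies (A1) and (A2), with every taxon informative. To check (2.3), take the oscillation over $|z|\le1$. It is positive for $\delta\neq0$ by analyticity, it is asymptotic to $|\delta|\operatorname{osc}(1/f')$ as $\delta\to0$, and it tends to $2$ as $|\delta|\to\infty$.

## 3. Methodology

### 3.1 Estimation Step

For two laws $P,\tilde P$ of $Y$, define

$$
D_m(P,\tilde P)=\sup_E|P(E)-\tilde P(E)|,
$$

where $E$ ranges over the events $\{Y_j-Y_{j_0}\le u_j\text{ for all }j\in S\}$ with $|S|\le m$, $j_0\notin S$ and $u_j\in\mathbb R$. These events depend only on the composition. Thus $D_m(P,\mathbb P_n)$ is observable, where $\mathbb P_n$ is the empirical law.

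Let $\hat P$ be a measurable choice of a law in the assumed model, (A1) or (A3), such that

$$
D_m(\hat P,\mathbb P_n)\le\inf_{P'}D_m(P',\mathbb P_n)+1/n. \tag{3.1}
$$

Let $\hat R$ be its correlation matrix. It is positive definite by construction.

### 3.2 Thresholding Step

Thresholding is not needed for identification, but it can be used to select a network. Given $t>0$, let $\hat R^t$ be obtained by setting to zero each off-diagonal entry of $\hat R$ with $|\hat R_{jk}|\le t$.

**Algorithm 1.**

- **Step 1.** Form the empirical joint distribution functions of at most $m$ log-ratios with a common denominator.
- **Step 2.** Solve (3.1) to obtain $\hat R$.
- **Step 3.** If a sparse network is wanted, return $\hat R^t$.

## 4. Theoretical Properties

Constants may change from line to line. They depend only on $\lambda$ and the fixed objects in the condition being used. Under (A1), define

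$$
d(P,\tilde P)=\max_{j\ne k}\max\Big\{|R_{jk}-\tilde R_{jk}|,\ \|\vartheta_j-\tilde\vartheta_j\|,\ 1\wedge|(\mu_j-\mu_k)-(\tilde\mu_j-\tilde\mu_k)|\Big\}.
$$

Theorem 1 gives exact identifiability, with a Lipschitz bound that does not depend on the dimension.

**Theorem 1.** *There are an integer $m_0$ and a constant $C$ with the following property. For every $p$ and all $P,\tilde P$ satisfying (A1), with at least $m_0$ informative taxa under $P$,*

$$
d(P,\tilde P)\le C\,D_{m_0}(P,\tilde P). \tag{4.1}
$$

*In particular, if $P$ and $\tilde P$ give the same law of the composition, then $\tilde W$ has the law of $cW$ for some constant $c>0$.*

The remaining $p-m_0$ taxa may be exactly log-normal. Theorem 2 shows that losing the totals costs only a constant factor in risk.

**Theorem 2.** *Let $\mathcal M$ be the class of laws satisfying (A1) with $N\ge m_0$. For $m\ge m_0$, the estimator (3.1) satisfies*

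$$
\sup_{P\in\mathcal M}E\|\hat R-R\|_{\max}^2\le C\,\frac{m\log p}{n}.
$$

*If $p\ge\max(m_0,5)$ and $\log p\le n$, then every estimator has maximal risk over $\mathcal M$ at least $\log p/(128n)$, even if it observes the absolute abundances.*

**Corollary 1.** *Let $P\in\mathcal M$, $m=m_0$ and $t=C_1\sqrt{\log p/n}$, with $C_1$ sufficiently large. With probability at least $1-p^{-2}$:*

- *$\hat R^t_{jk}=0$ whenever $R_{jk}=0$;*
- *$\hat R^t_{jk}$ has the sign of $R_{jk}$ whenever $|R_{jk}|>2t$;*
- *$\|\hat R^t-R\|_2\le3s_0t^{1-q}$ whenever $0\le q<1$ and $\max_j\sum_k|R_{jk}|^q\le s_0$.*

These are the types of guarantees that Li et al. (2023) obtain in the elliptical model. Under (A1) they hold without the term $s_0/p$ and without the restriction $s_0=o(p)$.

The proof of Theorem 1 uses compactness and gives no value for $m_0$ or $C$. The next theorem is proved by direct estimates and allows nonparametric marginals.

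**Theorem 3.** *There are constants $C,\kappa>0$, depending only on $K$ and $\lambda$, with the following properties. Let $P,\tilde P$ satisfy (A2), with $N\ge1$ informative taxa under $P$. Let $\eta$ be the total variation distance between their laws of the composition.*

*(a) Let $Y\sim P$, and draw $Y^*$ from the conditional law, under $\tilde P$, of the log-abundances given the composition of $Y$. For every $L\ge1$ such that $r=e^{CL^2}\sqrt{\log p/N}<1$, there is a constant $c$ with*

$$
\Pr\big(\|Y^*-Y-c\mathbf 1\|_\infty>r\big)\le\eta+Ce^{-L^2/2}.
$$

*(b) We have $\|R-\tilde R\|_{\max}\le C\{\eta+(\log p/N)^\kappa\}$.*

*(c) There is an estimator $\check R$, based on $n$ compositions, such that for every such $P$ with $\max_j|\mu_j|\le K$,*

$$
E\|\check R-R\|_{\max}\le C\Big(\frac{\log p}{n}+\frac1N\Big)^{\kappa}.
$$

The last theorem allows an unknown radial variable and requires no smoothness.

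**Theorem 4.** *Under (A3), suppose that $N\to\infty$, $m\to\infty$ and $m\log p/n\to0$. Then the estimator (3.1) satisfies $\|\hat R-R\|_{\max}\to0$ in probability, uniformly over such laws.*

Cao et al. (2019) and Li et al. (2023) describe a blessing of dimensionality that depends on sparsity. Theorems 3–4 give one that depends instead on the number of informative taxa.

## 5. Conclusion

In copula models, the failure of compositions to identify dense correlations is a feature of affine marginal transformations. It disappears once enough marginals are separated from that case. For regular parametric marginals and a Gaussian copula, the optimal entrywise rate is then the same as for absolute abundances.

The results have limitations. They exchange sparsity for a copula assumption, and normality tests alone do not show whether non-normality comes from $\xi$ or from the $f_j$. The constants in Theorems 1–2 are not explicit, and we do not claim that the exponent in Theorem 3 is optimal. The problem (3.1) is nonconvex, and we give no efficient algorithm or numerical study. Finally, we assume exactly observed, strictly positive compositions.

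## Supplementary Materials

Theorems 1 and 4 are proved by reducing an arbitrary correlation matrix to an exchangeable one. This use of Ramsey's theorem follows the spreading-model construction of Brunel and Sucheston (1974). The proof of Theorem 3 uses products of Hellinger affinities, as in Kakutani (1948) and Schwartz (1965), and the minimum distance construction of Yatracos (1985).

### S1. Reduction to an Exchangeable Model

Suppose that, for each $m$, we are given $P^m,\tilde P^m$ satisfying (A3) and two distinct marked taxa $a,b$. Suppose also that at least $m$ taxa are informative under $P^m$, and that $D_m(P^m,\tilde P^m)\to0$.

Neither $D_m$ nor $d$ changes if we add the same vector to $Y$ and $\tilde Y$, or a multiple of $\mathbf 1$ to one of them. We may therefore assume that $\mu_j=0$ for all $j$ and that $\tilde\mu_a=0$. The variables $f_j(\xi Z_j)-\mu_j$ are uniformly tight under (A3). Comparing the two distribution functions of $Y_j-Y_a$ then shows that $\max_j|\tilde\mu_j|\le C$ for large $m$.

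For each pair $l<l'$ of informative taxa other than $a,b$, record the following in both models: the $(l,l')$ correlation, the marginal transformation of $l$, and the correlations of $l$ with $a$ and $b$. These records lie in a fixed compact metric space. Further bounded quantities may be appended to them.

Partition this space into finitely many cells of diameter at most $1/k$. By Ramsey's theorem (Ramsey, 1930), for large $m$ there are $k+1$ taxa all of whose pairs have records in one cell. Discard the last of them, relabel the others $1,\dots,k$, and let $k\to\infty$ slowly with $m$.

Along a subsequence, the records, the parameters of $a,b$, and the laws of $\xi,\tilde\xi$ all converge. We obtain two limiting models (2.1) indexed by $\{a,b\}\cup\mathbb N$. Both are exchangeable in the coordinates $l\in\mathbb N$, which we call the *panel*.

In the first model, the panel has a common aperiodic transformation $f$ and a common correlation $\rho$. The eigenvalue bound gives $0\le\rho\le1-\lambda$. The second model has corresponding quantities $\tilde f$ and $\tilde\rho$. Finite-dimensional laws converge weakly and $D_m\to0$, so the differences have the same law in the two limits.

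**Lemma 1.** *In these limiting models, $\tilde Y$ has the law of $Y+c\mathbf 1$ for a constant $c$.*

*Proof.* Since the differences have the same law, we can couple the two arrays so that $\tilde Y_j=Y_j+\Delta$ for all $j$, with $\Delta$ random.

On the panel, write $Z_l=\sqrt\rho\,\zeta_0+\sqrt{1-\rho}\,\zeta_l$ with independent standard normal $\zeta_l$. Almost surely, the empirical law of $Y_1,\dots,Y_k$ converges to the law whose $\Phi(z)$-quantile is $f(\xi\sqrt\rho\,\zeta_0+\xi\sqrt{1-\rho}\,z)$. The analogous statement holds for $\tilde Y$. Hence, almost surely, there are $\alpha>0$ and $\beta$ such that

$$
\tilde f(z)=f(\alpha z+\beta)+\Delta\quad\text{for all }z.
$$

Compare two outcomes, with shifts $\Delta$ and $\Delta'$. Eliminating $\tilde f$ gives $f(\alpha_1z+\beta_1)-f(z)=\Delta'-\Delta$ for all $z$, for some $\alpha_1>0$ and $\beta_1$. If $\alpha_1\ne1$, evaluating at the fixed point of $z\mapsto\alpha_1z+\beta_1$ gives $\Delta=\Delta'$. If $\alpha_1=1$, aperiodicity gives $\beta_1=0$, and again $\Delta=\Delta'$. Thus $\Delta$ is almost surely constant. ∎

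### S2. Proof of Theorem 4

Lower orthants in $\mathbb R^k$ have VC dimension $k$. For each of the at most $p^{m+1}$ choices of $(j_0,S)$, the expected uniform deviation of the empirical distribution function is therefore at most $C\sqrt{m/n}$. The bounded differences inequality and a union bound, together with (3.1) and the triangle inequality, give

$$
\Pr\Big\{D_m(\hat P,P)>C\sqrt{m\log p/n}+2x\Big\}\le e^{-2nx^2},\qquad x>0. \tag{S.1}
$$

We claim that for each $\varepsilon>0$ there is an $m_\varepsilon$ such that $N\ge m_\varepsilon$ and $D_{m_\varepsilon}(P,\tilde P)\le1/m_\varepsilon$ imply $\|R-\tilde R\|_{\max}\le\varepsilon$.

If not, take a counterexample for every $m$, and mark taxa with $|R_{ab}-\tilde R_{ab}|>\varepsilon$. Section S1 produces limits with $|R_{ab}-\tilde R_{ab}|\ge\varepsilon$. This contradicts Lemma 1 and (2.2).

Since $D_m$ is nondecreasing in $m$, the claim and (S.1) prove the theorem. ∎

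### S3. Proof of Theorem 1

We need an infinitesimal version of Lemma 1. Write $\theta=(R,\mu,\vartheta)$, and fix a finite set of taxa. Let $h_\theta$ be their joint density and let $\Omega$ be the inverse of their correlation matrix. For a direction $\dot\theta$, put $\dot f_j=\dot\mu_j+\dot\vartheta_j^T\partial_\vartheta f(\cdot\,;\vartheta_j)$ and $w_j=\dot f_j/f_j'$. At $z_j=g_j(y_j)$, the derivative of $\log h_\theta(y)$ in the direction $\dot\theta$ is

$$
\sum_j\{(\Omega z)_jw_j(z_j)-w_j'(z_j)\}+\tfrac12\{z^T\Omega\dot R\,\Omega z-\operatorname{tr}(\Omega\dot R)\}. \tag{S.2}
$$

By (A1) and dominated convergence, the expected absolute value of (S.2) is continuous in $(\theta,\dot\theta)$. Scheffé's lemma then shows that $\theta\mapsto h_\theta$ is continuously differentiable as a map into $L^1$. For bounded measurable $\psi$, write $\dot P(\psi)$ for the derivative of $E_\theta\psi(Y)$ in the direction $\dot\theta$.

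**Lemma 2.** *Let $\theta$ be a model satisfying (A1) on $\{a,b\}\cup\mathbb N$, and let $\dot\theta$ be a direction. Suppose both are exchangeable in the panel and the panel transformation $f$ is aperiodic. If $\dot P(\psi)=0$ for every bounded measurable function $\psi$ of finitely many differences, then $\dot R_{ab}=0$, $\dot\vartheta_a=\dot\vartheta_b=0$ and $\dot\mu_a=\dot\mu_b$.*

*Proof.* **Step 1: observable functionals.** On the panel, write

$$
Y_l=G(U+\zeta_l),\qquad G(z)=f(\sqrt{1-\rho}\,z),\qquad U\sim\mathcal N(0,v),\quad v=\rho/(1-\rho).
$$

Let $\nu_u$ be the law of $G(u+\zeta_1)$, and let $\chi_u$ be its characteristic function.

Let $r$ be a $C^1$ function such that $r$ and $r'$ grow at most exponentially. When $G$ moves with velocity $rG'$, the derivative of $\nu_u$ is the signed measure $\dot\nu_{u,r}$, the image under $G$ of $-\{r(z)\varphi(z-u)\}'dz$. This measure vanishes only if $r=0$. The choice $r=1$ gives $\partial_u\nu_u$. The choice $r=1/G'$ gives an infinitesimal translation, whose Fourier transform is $i\omega\chi_u(\omega)$.

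Let $\mathcal A$ be the algebra of functionals $H(\nu)=\int\psi\,d\nu^{\otimes k}$, where $k\ge1$ and $\psi$ is a bounded measurable real function of the differences. Write $H(u)=H(\nu_u)$, and let $\partial_rH(u)$ be the derivative of $H$ at $\nu_u$ in the direction $\dot\nu_{u,r}$.

Each $H(u)$ is smooth, with bounded derivatives of every order. Each $\partial_rH(u)$ is continuous, with at most exponential growth. The map $\partial_r$ obeys the product rule, $\partial_1H=H'$, and $\partial_{1/G'}H=0$. We use two further facts.

*(i) If, at one point $u$, $\partial_rH(u)=0$ for all $H\in\mathcal A$, then $rG'$ is constant.*

Let $\dot\chi$ be the Fourier transform of $\dot\nu_{u,r}$. Use the real and imaginary parts of $\psi=\exp(i\sum_l\omega_ly_l)$, where $\sum_l\omega_l=0$. With two or three small frequencies, we get $\sum_l(\dot\chi/\chi_u)(\omega_l)=0$. By continuity and conjugate symmetry, $\dot\chi(\omega)=ic\omega\chi_u(\omega)$ near zero, for some real $c$.

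For arbitrary $\omega$, take one frequency $\omega$ and $k$ frequencies $-\omega/k$. For large $k$ this gives

$$
\chi_u(-\omega/k)^k\{\dot\chi(\omega)-ic\omega\chi_u(\omega)\}=0,
$$

and the first factor is nonzero. Hence $\dot\nu_{u,\,r-c/G'}=0$, which proves (i).

Since $G'$ is nonconstant, (i) with $r=1$ provides $H_1\in\mathcal A$ with $H_1'(0)\ne0$.

*(ii) If $v>0$, $V(U)$ is integrable, and $E\{H(U)V(U)\}=0$ for all $H\in\mathcal A$, then $V=0$ almost everywhere.*

Consider the countably many $H$ given by indicators of rational orthants in the differences. If they agree at $u$ and $u'$, then independent sequences from $\nu_u$ and from $\nu_{u'}$ have the same law of differences. The coupling in Lemma 1 shows that $G(u+z)-G(u'+z)$ is constant in $z$, so $u=u'$. These continuous functions therefore generate the Borel $\sigma$-field. The functional monotone class theorem gives (ii).

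**Step 2: the panel is not perturbed.** Let $\dot G$ and $\dot v$ be the derivatives induced by $\dot\theta$, and put $w=\dot G/G'$. The hypothesis gives

$$
E\{\partial_wH(U)+\tfrac12\dot vH''(U)\}=0\quad\text{for all }H\in\mathcal A. \tag{S.3}
$$

When $v=0$, this follows from a one-sided derivative, after replacing $\dot\theta$ by $-\dot\theta$ if necessary so that $\dot v\ge0$.

Suppose $v=0$. Taking $H=\{H_1-H_1(0)\}^2$ in (S.3) gives $\dot vH_1'(0)^2=0$. Hence $\dot v=0$, and (i) shows that $\dot G$ is constant.

Suppose $v>0$. Put $V_H(u)=\partial_wH(u)+\dot v\,uH'(u)/(2v)$. Gaussian integration by parts turns (S.3) into $EV_H(U)=0$. The map $H\mapsto V_H$ obeys the product rule. Thus, for $H_2,H_3\in\mathcal A$ and any polynomial $\Lambda$,

$$
E\sum_{i=1}^3\partial_i\Lambda\{H_1(U),H_2(U),H_3(U)\}\,V_{H_i}(U)=0. \tag{S.4}
$$

The $H_i$ are bounded, so $C^1$ polynomial approximation extends (S.4) to every $\Lambda\in C^1(\mathbb R^3)$.

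Since $H_1'(0)\neq0$, there are an interval $J$ around zero and $\Gamma\in C^1(\mathbb R)$ such that $H_2=\Gamma(H_1)$ on $J$. Choose a compactly supported $C^1$ function $\Xi$ with $\Xi'(0)=1$, and take

$$
\Lambda(x)=\varepsilon\,\Xi\big(\{x_2-\Gamma(x_1)\}/\varepsilon\big)\,x_3.
$$

Letting $\varepsilon\to0$ in (S.4) gives, by dominated convergence,

$$
E\big[\,1\{H_2=\Gamma(H_1)\}\,\{V_{H_2}-\Gamma'(H_1)V_{H_1}\}\,H_3\big]=0,
$$

with all functions evaluated at $U$. This holds for every $H_3$. By (ii) and continuity, $V_{H_2}=\Gamma'(H_1)V_{H_1}$ on $J$.

At $u=0$ this reads $\partial_wH_2(0)=\beta H_2'(0)$, where $\beta=\partial_wH_1(0)/H_1'(0)$ does not depend on $H_2$. By (i), $w=\beta+c/G'$ for a constant $c$. Hence $\partial_wH=\beta H'$ everywhere. Integrating by parts in (S.3) now gives

$$
E\Big[H(U)\Big\{\frac{\beta U}{v}+\frac{\dot v(U^2-v)}{2v^2}\Big\}\Big]=0\quad\text{for all }H\in\mathcal A.
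$$

By (ii), $\beta=\dot v=0$.

In both cases, $\dot\rho=0$ and $\dot f$ is a constant $c$. By (A1), the panel then has $\dot\mu=c$ and $\dot\vartheta=0$. Subtract $c$ from every $\dot\mu_j$, including $\dot\mu_a$ and $\dot\mu_b$. This affects neither the hypothesis nor the conclusion, and it makes the panel parameters constant along $\dot\theta$.

**Step 3: the marked pair is not perturbed.** Fix $\omega_a,\omega_b$, and put $\omega=\omega_a+\omega_b$. Use the test function

$$
\exp\Big\{i\omega_aY_a+i\omega_bY_b-\frac{i\omega}{k}\sum_{l=1}^kY_l\Big\}\,\psi,
$$

where $\psi$ represents some $H\in\mathcal A$ on further panel coordinates. This is a function of the differences. Put $M(u)=\chi_u(-\omega/k)^kH(u)$.

Suppose $v>0$. By exchangeability, $(Z_a,Z_b)$ is conditionally independent of the panel given $U$. Its conditional covariance is at least $\lambda I$, because $U$ is a limit of multiples of panel averages. This representation persists under small perturbations along $\dot\theta$.

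Let $A(u)$ be the derivative along $\dot\theta$ of $E(e^{i\omega_aY_a+i\omega_bY_b}\mid U=u)$. The hypothesis gives $E\{A(U)M(U)\}=0$. By (ii), $A(u)\chi_u(-\omega/k)^k=0$ for almost every $u$ and all $k$. For each $u$, the second factor is nonzero when $k$ is large. Hence $A=0$ almost everywhere, and $\dot P(e^{i\omega_aY_a+i\omega_bY_b})=0$.

Suppose $v=0$. Then $R_{al}=R_{bl}=0$, because panel averages have vanishing variance. The score (S.2) is the score of the pair $(Y_a,Y_b)$, plus a linear function of $(Z_a,Z_b)$ multiplied by $\sum_lZ_l$. The hypothesis therefore reads

$$
A\,M(0)+B\,M'(0)=0,
$$

where $A=\dot P(e^{i\omega_aY_a+i\omega_bY_b})$ and $B$ does not depend on $k$ or $H$. Choose $k$ with $\chi_0(-\omega/k)\ne0$. Taking $H=H_1-H_1(0)$ gives $B=0$. Taking $H=1$ then gives $A=0$.

In both cases, the derivative of the law of $(Y_a,Y_b)$ vanishes. The derivative of $\Pr(Y_a\le y)$ is $-\varphi(z)w_a(z)$, with $z=g_a(y)$. Hence $\dot f_a=0$, and (A1) gives $\dot\mu_a=0$ and $\dot\vartheta_a=0$. The same holds for $b$. Finally, (S.2) for the pair gives $\dot R_{ab}=0$. ∎

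*Proof of Theorem 1.* Suppose the theorem is false. For every $m$ there are then $P^m,\tilde P^m$, with at least $m$ informative taxa under $P^m$, such that

$$
d_m:=d(P^m,\tilde P^m)>m\,D_m(P^m,\tilde P^m).
$$

Since $d_m$ is bounded, $D_m\to0$. Mark a pair $a,b$ that attains $d_m$, and normalize the locations as in Section S1.

The $\tilde\mu_j$ are bounded, so $|\tilde\mu_j|\le Cd_m$. Thus every coordinate of $(\tilde\theta^m-\theta^m)/d_m$ is bounded. Append these normalized differences and the parameters $\vartheta_l,\tilde\vartheta_l$ to the records in Section S1. Along a subsequence, we obtain exchangeable limits $\theta$, $\tilde\theta$ and $\dot\theta$, and $d_m\to d_\infty$. By the choice of $a,b$,

$$
\max\{|\dot R_{ab}|,\ \|\dot\vartheta_a\|,\ |\dot\mu_a-\dot\mu_b|\}\ge1. \tag{S.5}
$$

If $d_\infty>0$, then $\tilde\theta=\theta+d_\infty\dot\theta$. Lemma 1 and the injectivity in (A1) show that the two limits differ only by a common shift. This contradicts (S.5).

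If $d_\infty=0$, continuous differentiability shows that $(h_{\tilde\theta^m}-h_{\theta^m})/d_m$ converges in $L^1$ on every finite set of taxa. The limit is the derivative at $\theta$ in the direction $\dot\theta$. Since $D_m/d_m\to0$, this derivative annihilates every lower orthant in the differences. It therefore annihilates every bounded measurable function of them. Lemma 2 now contradicts (S.5). ∎

### S4. Proofs of Theorem 2 and Corollary 1

The upper bound follows from (4.1), the inequality $D_{m_0}\le D_m$, and (S.1).

For the lower bound, fix all marginals in $\Theta_0$, so that observing $Y$ is equivalent to observing $Z$. Let $\varepsilon^2=\log p/(16n)$, and consider the $\binom p2$ matrices $I+\varepsilon(e_je_k^T+e_ke_j^T)$. They satisfy the eigenvalue bound and are $\varepsilon$-separated in $\|\cdot\|_{\max}$.

Each corresponding law has Kullback–Leibler divergence $-\frac12\log(1-\varepsilon^2)\le\varepsilon^2$ from $\mathcal N(0,I)$. Fano's inequality bounds the testing error below by $1-(n\varepsilon^2+\log2)/\log\binom p2\ge1/2$. The maximal risk is therefore at least $\varepsilon^2/8$.

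For the corollary, (4.1) and (S.1) give $\|\hat R-R\|_{\max}\le t/2$ with probability at least $1-p^{-2}$. The first two claims follow. On the same event,

$$
|\hat R^t_{jk}-R_{jk}|\le3\min(|R_{jk}|,t)\le3|R_{jk}|^qt^{1-q}.
$$

As in Bickel and Levina (2008), the last claim follows by bounding the spectral norm by the largest absolute row sum. ∎

### S5. Proof of Theorem 3

**Proof of (a).** Use the coordinates $t=y_1$ and $x=(y_j-y_1)_{j\ge2}$. Factor the density of $P$ as $h(y)=\bar h(x)h(t\mid x)$, and factor $\tilde h$ in the same way. Then $Y^*=Y+\Delta\mathbf 1$, and $(Y,\Delta)$ has density $\bar h(x)h(t\mid x)\tilde h(t+s\mid x)$.

Replace $\bar h$ by $\min(\bar h,\bar{\tilde h})$. This removes mass $\eta$ and leaves a sub-probability measure $\Pi$. Under $\Pi$, the laws of $Y$ and $Y^*$ are dominated by $P$ and $\tilde P$, respectively.

*Step 1: three exceptional events.* Since $\sup_th(t\mid x)\le\int|\partial_th(t\mid x)|\,dt$, condition (A2) gives

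$$
E\sup_th(t\mid x)\le E\Big|\sum_j\Big\{\frac{g_j''}{g_j'}(Y_j)-g_j'(Y_j)(R^{-1}Z)_j\Big\}\Big|\le pK(1+\lambda^{-1/2}).
$$

The same bound holds for $\tilde P$. Put $M=pe^{L^2/2}$. Outside an event of $\Pi$-mass $Ce^{-L^2/2}$, both conditional densities are at most $M$. There, the density of $\Pi$ is at most

$$
M\sqrt{h(y)\tilde h(y+s\mathbf 1)}. \tag{S.6}
$$

Next, outside an event of mass $4e^{-L^2/2}$, we have $|g_1(Y_1)|\le L$ and $|\tilde g_1(Y_1^*)|\le L$. Then $\Delta$ lies in a fixed interval of length $4Ke^{KL^2}$.

Finally, under $P$, the conditional law of $Z_j$ given $Y_1,\dots,Y_{j-1}$ is $\mathcal N(u_j(Y),\sigma_j^2)$. Here $\lambda\le\sigma_j^2\le1$, and $u_j(Y)$ is centered normal with variance at most one. Define $\tilde u_j$ and $\tilde\sigma_j$ in the same way. Call $j$ *bad* if $|u_j(Y)|>L$ or $|\tilde u_j(Y^*)|>L$. By Markov's inequality, outside an event of mass $16e^{-L^2/2}$, at most $N/4$ informative taxa are bad.

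Let $\mathcal G$ be the event that none of these three exceptions occurs.

*Step 2: each informative taxon nearly determines the shift.* Define

$$
e_j(s)=\inf_{|u|,|\tilde u|\le L}\ \sup_y\Big|\Phi\Big(\frac{g_j(y)-u}{\sigma_j}\Big)-\Phi\Big(\frac{\tilde g_j(y+s)-\tilde u}{\tilde\sigma_j}\Big)\Big|.
$$

We claim that there is $C_0=C_0(K,\lambda)$ such that, for informative $j$ and $\varepsilon<e^{-C_0L^2}$,

$$
e_j(s)<\varepsilon\ \text{ and }\ e_j(s')<\varepsilon\quad\Longrightarrow\quad|s-s'|\le e^{C_0L^2}\varepsilon. \tag{S.7}
$$

Drop the subscript $j$. Put $L'=K+4L/\sqrt\lambda+2$, $B=(L'+L)/\sqrt\lambda$ and $\varepsilon_1=\varepsilon/\varphi(B+1)$. Choose $C_0$ so that $4K/\varphi(B+1)\le e^{C_0L^2}$ for all $L\ge1$. Then $4K\varepsilon_1<1$.

Substitute $y=f(z)$ in the bound $e(s)<\varepsilon$ and invert $\Phi$. This gives a constant $\alpha$, with $|\alpha|\le2L/\sqrt\lambda$, such that

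$$
\big|(\sigma/\tilde\sigma)\,\tilde g(f(z)+s)-z-\alpha\big|\le\varepsilon_1\quad\text{for }|z|\le L'.
$$

The same holds for $s'$, with a constant $\alpha'$. Put $\beta=\alpha'-\alpha$. For $|z|\le K$, these two bounds and the strict monotonicity of $\tilde g$ give

$$
f(z+\beta-2\varepsilon_1)+s\ \le\ f(z)+s'\ \le\ f(z+\beta+2\varepsilon_1)+s.
$$

Thus $|g(f(z)+s'-s)-z-\beta|\le2\varepsilon_1$ for $|z|\le K$. By (2.3), $\min(|s-s'|,1)\le4K\varepsilon_1<1$, which proves (S.7).

*Step 3: all other shifts are unlikely.* Set $\varepsilon^2=8\{\log p+(K+1)L^2\}/N$. If the constant $C$ in the theorem is large enough, then $e^{C_0L^2}\varepsilon\le r<1$.

Let $\mathcal B$ be the open set of $s$ such that $e_j(s)<\varepsilon$ for more than $N/2$ informative $j$. Any two points of $\mathcal B$ share such a $j$. By (S.7), $\mathcal B\subset[c-r,c+r]$ for some $c$.

Fix $s\notin\mathcal B$. Let $k_j$ and $\tilde k_j$ be the conditional densities of $y_j$ given $y_1,\dots,y_{j-1}$ under $h(y)$ and $\tilde h(y+s\mathbf 1)$, respectively. Put $A_j=\int(k_j\tilde k_j)^{1/2}dy_j\le1$. Integrating successively over $y_p,\dots,y_1$ gives

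$$
\int\frac{\sqrt{h(y)\tilde h(y+s\mathbf 1)}}{\prod_jA_j}\,dy=1.
$$

Two laws at total variation distance $\delta$ have affinity at most $\sqrt{1-\delta^2}\le e^{-\delta^2/2}$. Hence $A_j\le e^{-e_j(s)^2/2}$ whenever $j$ is not bad.

On $\mathcal G$, at least $N/4$ taxa are not bad and have $e_j(s)\ge\varepsilon$. Therefore $\prod_jA_j\le e^{-N\varepsilon^2/8}$ there. Integrating (S.6) over $y$ and then over $s$ yields

$$
\Pi(\mathcal G,\ \Delta\notin\mathcal B)\le M\cdot4Ke^{KL^2}\cdot e^{-N\varepsilon^2/8}=4Ke^{-L^2/2}.
$$

Adding $\eta$ and the exceptional masses proves (a).

**Proof of (b).** Take two independent copies $(Y,Y^*)$ and $(Y',Y^{*\prime})$. If both satisfy the bound in (a), then $Y_j-Y_j'$ and $Y_j^*-Y_j^{*\prime}$ have the same sign unless $|Y_j-Y_j'|\le2r$. The latter event has probability at most $4Kr$, because $Y_j$ has density at most $K$.

The law of $Y^*$ is within total variation distance $\eta$ of $\tilde P$. Comparing Kendall's tau and using (2.2), we obtain

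$$
\|R-\tilde R\|_{\max}\le C'(\eta+e^{-L^2/2}+r).
$$

Choose $L^2=\log(N/\log p)/(4C)$, with $C$ from (a). Then $r=(\log p/N)^{1/4}$ and $e^{-L^2/2}=(\log p/N)^{1/(8C)}$. If this choice is smaller than one, the claim holds after enlarging the constant.

**Proof of (c).** For $m\ge3$, consider the laws on $m$ taxa that satisfy (A2) with $\max_j|\mu_j|\le K$. We first show that this class has a $1/m$-net in total variation with logarithmic size at most $m^{C_2}$, for some $C_2\ge1$.

Put $L^2=2\log(4m^2)$ and $J=[-2Ke^{KL^2},2Ke^{KL^2}]$. Suppose that two laws in the class satisfy $\|R-\tilde R\|_{\max}\le\delta\le1$. Suppose also that $|g_j-\tilde g_j|\le\delta$ and $|\log g_j'-\log\tilde g_j'|\le\delta$ on $J$, for all $j$.

On the event $\|Z\|_\infty\le L$, every $Y_j$ lies in $J$, and the formula for the density gives $|\log(\tilde h/h)|\le Cm^2L^2\delta$. The total variation distance is therefore at most

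$$
2me^{-L^2/2}+Cm^2L^2\delta.
$$

This is at most $1/m$ when $\delta$ is a small multiple of $1/(m^3L^2)$.

The functions $g_j$ and $\log g_j'$ are $K$-Lipschitz. They are bounded by $C|J|$ on $J$, since $g_j(\mu_j)=0$ and, by the mean value theorem, $g_j'\ge1/(Ke^K)$ somewhere in $[f_j(0),f_j(1)]$. Such functions have sup-norm metric entropy at most $C|J|/\delta$. Both $|J|$ and $1/\delta$ are polynomial in $m$. Discretizing $R$ entrywise completes the construction of the net.

For each pair of laws in the net, take the set on which the first log-ratio density exceeds the second. Let $D_m^*$ be the largest discrepancy in probability over these sets and over all subsets of $m$ taxa. For two laws in the class, the total variation distance between their compositions on any $m$ taxa is at most $D_m^*+4/m$.

Let $\check P$ minimize $D_m^*(\cdot,\mathbb P_n)$ over the class on $p$ taxa, to within $1/n$, and let $\check R$ be its correlation matrix. Hoeffding's inequality and a union bound give

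$$
ED_m^*(\check P,P)\le C\sqrt{m^{C_2}\log p/n}.
$$

Take $m=\min\{p,\lfloor(n/\log p)^{1/(2C_2)}\rfloor\}$ and $m'=\min(m,N)$. If $m'<3$, the claim holds after enlarging $C$.

Otherwise, for each pair $j,k$, apply (b) to the subcomposition formed by $j$, $k$ and $m'-2$ other informative taxa. This gives

$$
E\|\check R-R\|_{\max}\le C\Big\{\Big(\frac{\log p}{n}\Big)^{1/4}+\frac1m+\Big(\frac{\log m'}{m'-2}\Big)^{\kappa}\Big\}.
$$

Decreasing $\kappa$ proves (c). ∎
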